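\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\title{Forward Estimation of a Stationary Binary\\ Time Series: A Proof by First Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai showed that, along suitable stopping times, the conditional probability of the next output of any stationary binary time series can be estimated with an error tending to zero almost surely. We give a short proof of his theorem, including the identification of the limit. Earlier proofs set up a second recursion running backward in time and transfer the problem to it. We replace that construction by one observation: given the data, the distribution of the infinite past is unchanged when we wait for the data to recur. His results on the growth of the stopping times and on guessing are also recovered.
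\end{abstract}

\section{Introduction}

The subject starts with two questions of Cover \cite{Cover}. In both, $\{X_n\}$ is a stationary ergodic binary time series, and the functions $f_n$ must be chosen without knowing its distribution. We write $X_m^n=(X_m,\dots,X_n)$.

\begin{question}
Can the $f_n$ be chosen so that, for every such time series,
\[
f_n(X_{-n}^0)-P(X_1=1\mid X_{-n}^0)\to0\quad\text{almost surely?}
\]
\end{question}

Ornstein \cite{Ornstein} proved that they can. Morvai, Yakowitz and Gy\"orfi \cite{MYG} later found a simpler estimator, built from repetitions of blocks.

\begin{question}
Can the $f_n$ be chosen so that, for every such time series,
\[
f_n(X_0^n)-P(X_{n+1}=1\mid X_0^n)\to0\quad\text{almost surely?}
\]
\end{question}

This time the answer is no, as shown by Bailey \cite{Bailey} and, with a different construction, by Ryabko \cite{Ryabko}. Whatever his method, a forecaster who must announce the chance of rain every day will, in some stationary climate, fail to become accurate. It is therefore natural to let him choose his days.

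\begin{question}
Can one choose stopping times $\lambda_1<\lambda_2<\cdots$ and functions $f_k$ so that, for every stationary binary time series, ergodic or not,
\[
f_k(X_0^{\lambda_k})-P(X_{\lambda_k+1}=1\mid X_0^{\lambda_k})\to0\quad\text{almost surely?}
\]
\end{question}

Morvai \cite{Morvai} gave such a scheme, and his result is Theorem~\ref{main} below. Morvai and Weiss \cite{MW05} extended it to real-valued series; see \cite{MW07} for a survey. The proofs in \cite{Morvai} and \cite{MW05} take the same route. They define a second sequence of random times $\hat\lambda_k$ by searching backward, and match $k$ forward steps with $k$ backward steps. This matching is used first to find the distribution of an auxiliary series $\tilde X$, and again to convert conditional probabilities for $X$ into conditional probabilities for $\tilde X$.

Our proof has no backward recursion, so there is nothing to match or convert. A computation for a single return, display (\ref{step}), shows that the quantities to be estimated are the conditional expectations of one fixed random variable given the observed data. The argument then ends, as the earlier ones do, with martingale convergence and a law of large numbers.

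The ingredients are not new. Display (\ref{step}) is the classical proof that a first return map preserves measure (Kakutani \cite{Kakutani}; see also \cite{GHZ}). Its mirror image, applied to one output, is Lemma~1 of \cite{MYG}. What we add is to apply it to the whole infinite past, jointly with the data, a form in which it can be iterated. The martingale on the right of (\ref{key}) appears in \cite{MW04,MW05} as an approximation under a continuity assumption. Those papers also use orthogonality, as we do, where \cite{Morvai} uses Azuma's inequality.

\section{Forward Estimation along Recurrence Times}

Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary binary time series. Almost surely, no word has a first or a last occurrence in it. Indeed, for a fixed word, the events that its last occurrence ends at $t$, $t\in\mathbb Z$, are disjoint and equally probable, hence null. The same applies to first occurrences, and there are countably many words. We ignore null sets from now on.

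Morvai's scheme waits until the whole observed word appears again. Thus $\lambda_0=0$ and
\[
\tau_{k+1}=\min\{t>0: X_t^{\lambda_k+t}=X_0^{\lambda_k}\},\qquad
\lambda_{k+1}=\lambda_k+\tau_{k+1}.
\]
The estimate at time $\lambda_k$, $k\ge2$, is
\begin{equation}\label{estimate}
P_k=\frac1{k-1}\sum_{j=1}^{k-1}X_{\lambda_j+1}.
\end{equation}
Denote the data and the infinite past at time $\lambda_k$ by
\[
B_k=X_0^{\lambda_k},\qquad Z_k=X_{-\infty}^{\lambda_k}.
\]
Left-infinite sequences are always reindexed to end at $0$, so they all lie in one space.

The word $B_{k+1}$ determines both $B_k$ and $X_{\lambda_k+1}$. Since $\lambda_k$ is a stopping time, each possible value $w$ of $B_k$, of length $n+1$ say, satisfies
\begin{equation}\label{atom}
\{B_k=w\}=\{X_0^n=w\}.
\end{equation}
Finally, $B_k$ is a proper suffix of $B_{k+1}$. Hence there is a unique left-infinite sequence $\tilde X=\tilde X_{-\infty}^0$ that ends with every $B_k$.

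\begin{lemma}\label{law}
For each $k\ge0$, the pairs $(B_k,Z_k)$ and $(B_k,\tilde X)$ have the same distribution.
\end{lemma}

\begin{proof}
Fix $w$ and $n$ as in (\ref{atom}). For $r<s$, let $N(r,s)$ be the event that occurrences of $w$ end at $r$ and at $s$, and at no time in between. We can partition the event (\ref{atom}) according to the next occurrence of $w$, or according to the previous one. So, for any measurable set $C$ of left-infinite sequences,
\begin{equation}\label{step}
\begin{aligned}
P(B_k=w,\ Z_{k+1}\in C)
&=\sum_{t\ge1}P\bigl(N(n,n+t),\ X_{-\infty}^{n+t}\in C\bigr)\\
&=\sum_{t\ge1}P\bigl(N(n-t,n),\ X_{-\infty}^{n}\in C\bigr)\\
&=P(B_k=w,\ Z_k\in C),
\end{aligned}
\end{equation}
where the middle equality is stationarity.

Thus $(B_m,Z_{m+1})$ is distributed as $(B_m,Z_m)$ for every $m$. As $B_k$ is a function of $B_m$ for $m\ge k$, the pairs $(B_k,Z_m)$, $m\ge k$, all have the same distribution. But $Z_m$ and $\tilde X$ agree in their last $m+1$ coordinates, and $m$ is arbitrary. Hence $(B_k,Z_k)$ and $(B_k,\tilde X)$ have the same finite-dimensional distributions.
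\end{proof}

The case $k=0$ says that $\tilde X$ is distributed as $X_{-\infty}^0$. It therefore has a two-sided stationary extension, which is distributed as $\{X_n\}$. Choose a measurable function $g$ with values in $[0,1]$ such that $P(X_1=1\mid X_{-\infty}^0)=g(X_{-\infty}^0)$. Then also $P(\tilde X_1=1\mid\tilde X_{-\infty}^0)=g(\tilde X)$.

\begin{theorem}[Morvai \cite{Morvai}]\label{main}
For every stationary binary time series, the estimates {\rm(\ref{estimate})} satisfy, almost surely,
\[
\lim_{k\to\infty}P_k=\lim_{k\to\infty}P(X_{\lambda_k+1}=1\mid X_0^{\lambda_k})
=P(\tilde X_1=1\mid\tilde X_{-\infty}^0).
\]
In particular, $P_k-P(X_{\lambda_k+1}=1\mid X_0^{\lambda_k})\to0$ almost surely.
\end{theorem}

\begin{proof}
Put $q_k=P(X_{\lambda_k+1}=1\mid B_k)$. By stationarity, $P(X_{n+1}=1\mid X_{-\infty}^n)=g(X_{-\infty}^n)$. Averaging this over each event (\ref{atom}), and then using Lemma~\ref{law}, we get
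\begin{equation}\label{key}
q_k=E\bigl(g(Z_k)\mid B_k\bigr)=E\bigl(g(\tilde X)\mid B_k\bigr).
\end{equation}
L\'evy's theorem \cite[Theorem 14.2]{Williams} says that $E(G\mid\mathcal F_k)\to G$ almost surely if the $\sigma$-fields $\mathcal F_k$ increase and $G$ is integrable and $\sigma(\bigcup_k\mathcal F_k)$-measurable. Since $\tilde X$ is a function of $(B_0,B_1,\dots)$, it gives $q_k\to g(\tilde X)$.

Now let $D_j=X_{\lambda_j+1}-q_j$ and $S_n=D_1+\dots+D_n$. Each $D_j$ is a function of $B_{j+1}$ with $|D_j|\le1$ and $E(D_j\mid B_j)=0$. So the $D_j$ are orthogonal and $ES_n^2\le n$. Then $\sum_m(S_{m^2}/m^2)^2$ has finite mean, and its terms tend to zero almost surely. As $|S_n-S_{m^2}|\le2m$ for $m^2\le n<(m+1)^2$, we obtain $S_n/n\to0$. Therefore
\[
P_{n+1}=\frac{S_n}{n}+\frac1n\sum_{j=1}^nq_j\to g(\tilde X)\quad\text{almost surely.}\qedhere
\]
\end{proof}

\noindent{\bf Remark.}
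The passage through squares is Rajchman's proof of the strong law; see \cite[Theorem 5.1.2]{Chung}. Some such law is needed, because for independent $X_n$ the theorem reduces to Borel's strong law. Also, (\ref{key}) shows that the sampled outputs $X_{\lambda_k+1}$ are conditionally identically distributed in the sense of Berti, Pratelli and Rigo \cite{BPR}, who prove a general strong law for such sequences.

\section{The Growth of the Stopping Times}

For completeness, this section and the next derive the other two results of \cite{Morvai}. As in that paper, the growth bound rests on a theorem of Ornstein and Weiss \cite{OW}. For a stationary ergodic binary time series with entropy rate $H$ bits, put
\[
R(m)=\min\{j\ge m: X_j^{j+m-1}=X_0^{m-1}\}.
\]
Their theorem states that
\begin{equation}\label{ow}
\frac1m\log_2R(m)\to H\quad\text{almost surely.}
\end{equation}
We apply it directly to the observed series.

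\begin{theorem}[Morvai \cite{Morvai}]
Let $\{X_n\}$ be stationary and ergodic, let $0<\epsilon<H$, and put $c=2^{H-\epsilon}$. There is an almost surely finite random integer $K$ such that
\[
\lambda_k\ge c^{c^{\cdot^{\cdot^{c}}}}\quad\text{for all }k>K,
\]
where $c$ appears $k-K$ times.
\end{theorem}

\begin{proof}
Let $k\ge2$, $n=\lambda_k$, $t=\tau_{k+1}$ and $m=\lfloor n/2\rfloor$. The word $X_0^{n+t}$ has period $t$. If $j$ is the least multiple of $t$ with $j\ge m$, then $j+m\le n+t$, and so $R(m)\le j<m+t$. Thus $t\le n$ implies $R(m)\le3m$. By (\ref{ow}), this happens for only finitely many $k$.

For large $k$ we therefore have $\tau_{k+1}>\lambda_k$, and hence $\tau_{k+1}=R(\lambda_k+1)$. By (\ref{ow}) again, there is $K\ge1$ such that $\lambda_{k+1}\ge c^{\lambda_k}$ for all $k\ge K$. Iterate, starting from $\lambda_K\ge1$.
\end{proof}

\section{Guessing the Next Output at the Stopping Times}

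Suppose the forecaster has to name the next output. He rounds his estimate, whereas the Bayes rule rounds the true conditional probability. With the convention $P_1=0$, the two guesses are
\[
\bar X_{\lambda_k}=1_{\{P_k\ge1/2\}},\qquad X^*_{\lambda_k}=1_{\{q_k\ge1/2\}}.
\]
Let $U_k$ and $U_k^*$ be the indicators that these guesses, respectively, equal $X_{\lambda_k+1}$.

\begin{theorem}[Morvai \cite{Morvai}]
For every stationary binary time series, almost surely,
\[
E(U_k\mid X_0^{\lambda_k})-E(U_k^*\mid X_0^{\lambda_k})\to0
\qquad\text{and}\qquad
\frac1n\sum_{k=1}^n(U_k-U_k^*)\to0.
\]
\end{theorem}

\begin{proof}
Both guesses are functions of $B_k$, and when they differ, $1/2$ lies between $P_k$ and $q_k$. This gives the standard bound (compare \cite[(10)]{MYG})
\[
0\le E(U_k^*-U_k\mid B_k)=|2q_k-1|\,1_{\{\bar X_{\lambda_k}\ne X^*_{\lambda_k}\}}\le2|P_k-q_k|,
\]
so the first claim follows from Theorem~\ref{main}. The argument for $S_n/n\to0$ in that proof applies unchanged to $D_k=U_k-E(U_k\mid B_k)$ and to $D_k=U_k^*-E(U_k^*\mid B_k)$. The second claim therefore follows from the first.
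\end{proof}

\end{document}
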